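# Order-Preserving Features Suffice for Sample-Efficient Policy Search in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that linear features which order the actions correctly are enough for sample-efficient reinforcement learning in finite-horizon Markov decision processes (MDPs), even when their approximation error is large. The condition is that, for every policy, some linear score ranks the actions in each state as the action values do, and distorts their differences by a factor of at most $\kappa$. **First**, we rule out two weaker conditions. **(i)** Without a bound on $\kappa$, exponentially many samples are needed, already with three features. **(ii)** If only the optimal action and the gaps to it are preserved, super-polynomially many samples are needed, already with $\kappa=8$. **Second**, under the full condition, we give a policy search method that finds an $\varepsilon$-optimal policy with $\mathrm{poly}(d,K,H,\kappa,1/\varepsilon)$ queries to a local simulator, for $d$ features, $K$ actions and horizon $H$. The guarantee has no approximation error term, no coverage coefficient and no dependence on the number of states. The proof shows that the ordering of the sub-optimal actions is what makes exploration possible.

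## 1 Introduction

Guarantees for reinforcement learning (RL) with function approximation usually ask the features to reproduce value functions numerically. Any mismatch enters the final bound, multiplied by a distribution mismatch coefficient [1] or by a factor of order $\sqrt d$ [4, 8].

Mei et al. [13] proposed a different view. In one-state problems, they related the convergence of Softmax policy gradient (PG) to whether the features preserve the *order* of the rewards, and the convergence of natural PG to whether a projection preserves the *optimal action*. Lin et al. [10] refined the feature conditions and treated stochastic bandits. The extension to MDPs was left open in [13].

In a bandit one can try every action, so ordering only decides whether a particular update succeeds. In a large MDP the features must also support generalization and exploration, and it is not clear that any algorithm can succeed. We show that

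> *a near-optimal policy can be learned from polynomially many samples whenever the features preserve the order of every policy's action values with bounded distortion.*

Existing results leave two gaps.

**First**, methods that explore large MDPs rely on accurate numerical models. This holds for linear MDPs [5], for linear action values of all policies [8, 16, 18], and for general value classes with resets [14]. Errors proportional to action gaps have been studied in bandits [11] and linear MDPs [12], but those works require a relative error that shrinks with the dimension. Banerjee and Gopalan [3] allow large errors on instances where least squares fits retain the greedy action.

**Second**, methods that only represent decisions [2, 6, 9] are given a restart distribution that already covers the relevant states. Krishnamurthy, Li and Sekhari [7, Theorem 2] show that without one, exponentially many queries can be necessary, even for a policy class closed under policy improvement.

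Our contributions are as follows.

- **(i)** Order preservation with no distortion bound is not sufficient, and a polynomial dependence on the distortion is unavoidable (Proposition 1).
- **(ii)** Optimal action preservation is not sufficient in MDPs, even with constant distortion (Theorem 1).
- **(iii)** Order preservation with bounded distortion is sufficient (Theorem 2). This is the main result. The algorithm builds its own restart distribution and never fits a value function.

The guarantee is statistical. The polynomial has a large degree, and the running time is exponential in $d$. Section 5 discusses the scope of the assumption.

## 2 Settings

The state space is a disjoint union of finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state of value zero. There are $K$ actions. Action $a$ in state $s$ gives a reward with mean $r(s,a)$ and leads to a state of the next layer drawn from $P_{s,a}$. Rewards are non-negative, and the return from any state is at most $1$. We write $P_{s,a}f$ for the mean of $f$ under $P_{s,a}$.

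The learner has a *local simulator* [14, 18]. A query names an action and a state seen before, initially only $s_1$, and returns a reward and a next state. On seeing $s$, the learner also sees features $x(s,a)\in\mathbb R^d$ with $\|x(s,a)\|_2\le1$ for all $a$.

Let $V^{\max}$ and $V^{\min}$ be the value functions of the best and worst policies. A function $V$ on a layer is *attainable* if $V^{\min}\le V\le V^{\max}$. These are exactly the value functions of policies started in that layer, when history dependence is allowed. Indeed, a policy can toss a coin whose bias depends on its first state and then act as well or as badly as possible.

A *pair* at $s$ is a triple $p=(s,a,b)$, where $a$ and $b$ are actions. Define
$$Q_V(s,a)=r(s,a)+P_{s,a}V,\qquad q_V(p)=Q_V(s,a)-Q_V(s,b),\qquad z_p=x(s,a)-x(s,b).$$

**Assumption 1** (Order preservation with distortion $\kappa$). For every $h\le H$ and every attainable $V$ on layer $h+1$, there is $w_V\in\mathbb R^d$ with $\|w_V\|_2\le B$ such that every pair $p$ in layer $h$ satisfies
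$$q_V(p)=c\cdot w_V^\top z_p\quad\text{for some }c=c(V,p)\in[1,\kappa].\tag{1}$$

The learner knows $\kappa\ge1$ and $B\ge1$. The factors $c(V,p)$ are unknown and otherwise arbitrary. Values in different states are never compared.

**Example 1.** For $H=1$, Assumption 1 holds for some finite $\kappa$ exactly when the reward order preservation condition of [13] holds. Example 1 of [13] has $\kappa=2$ after rescaling.

**Example 2.** Let $r(s,a)=f_s(w_0^\top x(s,a))$, where each state has its own unknown link $f_s$ with slopes in $[1,\kappa_0]$. Let the transitions be arbitrary subject to $\mathrm{TV}(P_{s,a},P_{s,b})\le\frac12|r(s,a)-r(s,b)|$. Then (1) holds with $w_V=w_0/2$ and $\kappa=3\kappa_0$. The transitions need not have low rank.

**Example 3.** Let $r(s,a)=r_0(s)+c(s)\,x(s,a)^\top w_0$ and $P_{s,a}=P^0_s+c(s)\,x(s,a)^\top\mu$. Here $\mu$ is a vector of signed measures, and $r_0$, $P^0$ and $c(s)\in[1,\kappa]$ are unknown and arbitrary. Then (1) holds with $w_V=w_0+\mu V$. Linear MDPs are a special case.

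States of the last two kinds can be mixed in one MDP by concatenating their features. In both examples, two states with the same features can have very different action gaps, so the approximation error can be of constant order.

## 3 The Limitations of Weaker Ordering Conditions

Both lower bounds below hold even if the learner knows the transitions and may query any state. All proofs are in the appendix.

### 3.1 Order Preservation is Not Enough without a Distortion Bound

**Proposition 1.** For every $H$ there is a family of MDPs satisfying Assumption 1 with $d=3$, $K=2$, $B=1$ and $\kappa=8^{H+1}$, with the following property. Any algorithm that returns a $1/5$-optimal policy with probability at least $1/2$ on every member needs at least $2^{H-1}-1=\kappa^{1/3}/4-1$ queries.

Thus the qualitative condition of [13] has to be made quantitative in MDPs.

### 3.2 Optimal Action Preservation is Not Enough in MDPs

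For natural PG in bandits, only the rank of the optimal action matters [13, Theorem 2]. This suggests requiring (1) only for pairs $(s,a,b)$ in which $a$ maximizes $Q_V(s,\cdot)$. Call this *optimal action preservation with distortion $\kappa$*.

**Theorem 1.** Let $\kappa\ge8$, $K\ge3$ and $H\ge1$. There is a family of MDPs satisfying optimal action preservation with distortion $\kappa$, $B=2$ and $d=O(\kappa^2e^{16H/\kappa}H\log K)$, with the following property. Any algorithm that returns a $1/5$-optimal policy with probability at least $1/2$ on every member needs at least $(K-1)^H/2-1$ queries.

With $K=n+1$ and $H=\lceil\kappa\log n\rceil$, all parameters are polynomial in $n$ and $\kappa$, while $n^{\Omega(\kappa\log n)}$ queries are needed.

One could also impose (1) only for the optimal value function, as considered in [13, Appendix C]. This is insufficient as well, since planning is exponentially hard even when the optimal action values are exactly linear [17].

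## 4 Order Preservation is Sufficient for Sample-Efficient Policy Search

### 4.1 Intuition and Main Result

**Intuition.** Consider a deterministic binary tree. Each action has an interval of possible values, obtained by varying the later behavior. If the two intervals at a node overlap, the later behavior can put the two actions in either order. These choices are independent across the nodes of a layer. A linear score can realize all sign patterns on at most $d$ pairs, so each layer has at most $d$ such nodes.

At every other node, the widths of the two intervals sum to at most the width of the node's own interval. Suppose we restart just below the few overlapping nodes, and elsewhere choose actions with probability proportional to their widths. Then a node of width $\alpha$ is reached from the last restart above it with probability at least $\alpha$. Nodes of small width do not affect the value.

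In a general MDP, the intervals are unknown until exploration is complete. Different actions also share successors, and the learner may never see a state twice. The algorithm has to address both difficulties.

**Theorem 2** (Order preservation, bounded distortion). There is an absolute constant $C$ such that the following holds under Assumption 1, for all $\varepsilon,\delta\in(0,1)$. Algorithm 1 makes at most
$$\big(2dKH\kappa\log(eB/\delta)/\varepsilon\big)^C$$
queries, and with probability at least $1-\delta$ it returns a policy $\pi$ with $V^\pi(s_1)\ge V^{\max}(s_1)-\varepsilon$.

The returned policy is greedy with respect to a linear score in each layer. It is therefore a zero-temperature limit of log-linear policies, and it runs without a simulator. From now on, "polynomial" refers to a bound of the displayed form.

### 4.2 The Algorithm

**Parameters.** Set
$$\zeta=\frac1{10H},\qquad \beta=\frac{\zeta^2}K,\qquad \varepsilon_0=\frac\varepsilon4,\qquad\lambda=\Big(\frac{\beta\varepsilon_0}{4\kappa B}\Big)^2.$$
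Let $m=O(d\log(d/\lambda))$ be the largest integer with $2^m\le(1+4m/\lambda)^d$. Set
$$\gamma=\frac{\beta\varepsilon_0}{20\kappa^2\sqrt m},\quad\alpha=\beta\gamma,\quad\sigma=\beta\alpha,\quad\tau=\frac{\sigma}{16\kappa H},\quad\iota=\Big(\frac{\alpha\varepsilon}{100H^2}\Big)^{16},\quad J=\Big\lceil\frac1{\alpha\iota}\Big\rceil .$$
Let $\Theta$ be a $\tau/2$-net of $[0,1]$ with $\lceil1/\tau\rceil$ points, and set
$$n=1+\Big\lceil\frac{16d(d+1)}\tau\Big\rceil,\quad\chi=\frac\tau{64n},\quad M=1+H(m+n|\Theta|),\quad\varepsilon_1=\frac{\alpha\iota\chi}{2HMK}.$$
All these numbers and their reciprocals are polynomial, except $\lambda$, which affects the query count only through its logarithm.

Let $\mathcal W$ be a $\tau/(16\kappa)$-net of the ball of radius $B$, with $\log|\mathcal W|=O(d\log(\kappa B/\tau))$. Let $\bar w_V$ be a point of $\mathcal W$ nearest to $w_V$. Since $|(\bar w_V-w_V)^\top z_p|\le\tau/(8\kappa)$, Eq. (1) gives
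$$q_V(p)\ge2\kappa\tau\ \Rightarrow\ \bar w_V^\top z_p\ge\tau\ \Rightarrow\ q_V(p)\ge\tau/2,\qquad\quad q_V(p)\ge\tau/4\ \Rightarrow\ \bar w_V^\top z_p>0,\tag{2}$$
$$|q_V(p)|\le\gamma\ \Rightarrow\ |\bar w_V^\top z_p|\le2\gamma\ \Rightarrow\ |q_V(p)|\le3\kappa\gamma.\tag{3}$$
Exchanging the two actions gives (2) with the signs reversed.

**Reference policies.** The algorithm keeps two memoryless policies $\pi^+$ and $\pi^-$, its current guesses of the best and worst policies. Write $V^\pm$ and $Q^\pm$ for their true values. They will always satisfy
$$R:=V^+-V^-\ge-\sigma\quad\text{in every state.}\tag{4}$$
Put $\rho=\max\{R,0\}+\alpha$. A state is *good* if
$$V^+(s)\ge\max_aQ^+(s,a)-\sigma\quad\text{and}\quad V^-(s)\le\min_aQ^-(s,a)+\sigma,$$
and it is *bad* otherwise.

**The exploration policy $\pi^e$.** At a state $s$, define
$$u_a=\max_bQ^+(s,b)-Q^+(s,a),\qquad l_a=Q^-(s,a)-\min_bQ^-(s,b),\qquad t_a=u_a+l_a.\tag{5}$$
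With probability $\zeta$, the policy $\pi^e$ acts uniformly. Otherwise it does the following.

1. It estimates $Q^\pm(s,\cdot)$ by fresh rollouts, so that all errors are at most $\sigma/4$ with probability at least $1-\zeta$.
2. It computes $\hat u,\hat l,\hat t$ from the estimates as in (5), and sets $\hat t_*=\min_a\hat t_a$.
3. It draws $\xi$ with density $\hat t_*^2/(\hat t_*+|\xi|)^3$, or takes $\xi=0$ if $\hat t_*=0$.
4. It plays an action $b$ minimizing $\max\{\hat u_b-\xi,\ \hat l_b+\xi\}$.

This defines a memoryless randomized policy.

**Restart distributions.** The algorithm maintains a set $\mathcal C$ of *core states* containing $s_1$, and a list of *stored pairs* at core states. Let $\Sigma_h=\lambda I+\sum z_pz_p^\top$, where the sum is over the stored pairs in layer $h$. A pair in layer $h$ is *unspanned* if $z_p^\top\Sigma_h^{-1}z_p>1$.

Let $\nu_1$ be the point mass at $s_1$. For $h\ge2$, choose a uniformly random core state from the layers before $h$, take a uniformly random action, and then follow $\pi^e$. Let $\nu_h$ be the law of the state reached in layer $h$.

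**Tests, targets and masks.** For $w,w'\in\mathcal W$, the following subsets of a layer are called *tests*:
$$\begin{aligned}
T_1(w,w')&=\{s:\text{ some pair }p\text{ at }s\text{ has }w^\top z_p\ge\tau\text{ and }w'^\top z_p\le0\},\\
T_2(w,w')&=\{s:\text{ some pair }p\text{ at }s\text{ has }w^\top z_p\ge\tau\text{ and }w'^\top z_p\le-\tau\},\\
T_3(w)&=\{s:\text{ some unspanned pair }p\text{ at }s\text{ has }|w^\top z_p|\le2\gamma\}.
\end{aligned}$$
A *target* is a set $E$ of states whose part in each layer is a union of at most $3+(J+1)|\Theta|$ tests. The logarithm of the number of targets is polynomial.

Let $Y_E(s)$ be the probability that $\pi^e$, started at $s$, visits $E$. In particular $Y_E=1$ on $E$. The *masks* of $E$ are the functions
$$\psi_{E,j}=\min\Big\{1,\ \max\Big\{0,\ \frac{Y_E}{\iota\rho}-j\Big\}\Big\},\qquad j=0,\dots,J.$$
For a mask $\psi$ and $\theta\in[0,1]$, define
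$$V_\theta=(1-\theta)V^-+\theta V^+,\qquad V^\pm_{\theta,\psi}=V_\theta+\psi\cdot(V^\pm-V_\theta).$$
These functions are attainable, because they are pointwise convex combinations of $V^+$ and $V^-$.

**Novel states.** A state $s\in\mathcal S_h$ is *novel* if it has a pair $p$ with one of two properties.

- **(a) Reversal.** There are $\theta\in\Theta$ and a mask $\psi$ of some target such that
$$q_{V^+_{\theta,\psi}}(p)\ge\tau/2,\qquad q_{V^-_{\theta,\psi}}(p)\le-\tau/2,\qquad P_{c,a}\psi\le\chi\ \text{ for all }c\in\mathcal C\cap\mathcal S_h\text{ and all }a.$$
- **(b) New direction.** The pair $p$ is unspanned and $|q_{V^+}(p)|\le3\kappa\gamma$.

Property (a) says that two actions can be put in either order by changing values in a region that the core hardly reaches.

A state is *weakly novel* if the same holds with $(\tau/2,\chi,3\kappa\gamma)$ replaced by $(\tau/4,2\chi,4\kappa\gamma)$. Lemma 5 in Appendix B gives a Monte Carlo check that, with high probability, accepts every novel state and accepts only weakly novel states.

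> **Explore.** Start with $\mathcal C=\{s_1\}$ and no stored pairs. Repeat the following pass at most $M$ times.
>
> 1. Draw polynomially many fresh states from each $\nu_h$ and check them.
> 2. If none is accepted, return $\nu_1,\dots,\nu_H$.
> 3. Otherwise add one accepted state to $\mathcal C$. If it was accepted under (b), also store its pair.

**Fitting by ranking.** Suppose that a policy has been defined after layer $h$, with value $V$ on layer $h+1$. To *rank* $V$, draw polynomially many states from $\nu_h$ and estimate $q_V$ at all their pairs to accuracy $\tau/8$. Return any $\hat w\in\mathcal W$ such that $\hat w^\top z_p>0$ for every pair whose estimate is at least $3\tau/8$.

> **Fit.**
>
> 1. For $h=H,\dots,1$, rank the value of the new $\pi^+$ on layer $h+1$. In layer $h$, let $\pi^+$ choose uniformly among the maximizers of $\hat w^\top x(s,\cdot)$.
> 2. For $h=H,\dots,1$, rank the value of the new $\pi^-$ on layer $h+1$. At $s\in\mathcal S_h$, the policy $\pi^-$ takes a minimizer $b$ of $\hat w^\top x(s,\cdot)$. It estimates $Q^+(s,b)-V^+(s)$ for the new $\pi^+$ by fresh rollouts, to accuracy $\sigma/(8H)$ with probability at least $1-\sigma/(2H)$. It plays $b$ if the estimate is at most $\sigma/(4H)$. Otherwise it draws an action from $\pi^+$.

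> **Algorithm 1.** Initialize $\pi^+$ and $\pi^-$ to the uniform policy. For $H$ rounds, run Explore with the current reference policies, and then replace them by the output of Fit. Return $\pi^+$.

Fit is a version of policy search by dynamic programming [2]. Core sets and the determinant argument for (b) come from local planning [18], and the idea of discarding states with a small value range comes from [16].

### 4.3 Proof Idea

The proof has three parts. Each lemma is stated on the event that the sampling in Explore and Fit succeeds, which Appendix A defines precisely.

**First**, few reversals can be found. Many reversals in nearly disjoint regions could be combined independently, which a $d$-dimensional score cannot represent.

**Lemma 1** (Few novel states). Explore returns within $M$ passes. At that time $|\mathcal C|\le M$, each layer has at most $m$ stored pairs, and the novel states have $\nu_h$-probability at most $\varepsilon_1$ for every $h$.

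**Second**, the errors of Fit lie in a few tests that are rare under the restart distributions.

**Lemma 2** (Errors lie in rare tests). The policies returned by Fit satisfy (4). Their bad states lie in a set $D$ whose part in each layer $h$ is a union of two tests, with $\nu_h(D)\le\varepsilon_1$.

**Third**, such a set is rare under every policy, for as long as the trajectory stays in good states. Call $s$ *alive* if $V^{\max}(s)-V^{\min}(s)\ge\varepsilon_0$.

**Lemma 3** (Ordering implies coverage). Consider a completed run of Explore. Let the part of $D$ in each layer $h$ be a union of two tests, with $\nu_h(D)\le\varepsilon_1$. Under any policy started at $s_1$, the following event has probability at most $\varepsilon/(4H)$:

> for some $h$, we have $s_h\in D$, the states $s_1,\dots,s_h$ are alive, and $s_1,\dots,s_{h-1}$ are good for the reference policies of this run.

Lemmas 2 and 3 imply that each round postpones the first bad state on an optimal trajectory by at least one step. After $H$ rounds, no bad state that matters is left.

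## 5 Discussions

**Which policies must be ordered.** Assumption 1 includes history-dependent policies, and the proof uses this to vary $V$ freely between $V^{\min}$ and $V^{\max}$. Linear MDPs satisfy the assumption. Linear $Q^\pi$-realizability [8, 16, 18] is incomparable with it, since that condition requires exact values but only for memoryless policies. We do not know whether Theorem 2 remains true when (1) is required only for memoryless policies.

**Relation to policy gradient.** Theorem 2 shows that the information in an order-preserving representation is sufficient for learning. It does not say that unmodified Softmax PG converges. That update can fail even in a realizable bandit [13, Proposition 2].

**Computation.** The ranking step searches over $\mathcal W$, and the novelty check searches over targets. Both sets are exponentially large. We have not optimized the exponent $C$.

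## 6 Conclusions and Future Work

Order preservation with bounded distortion can replace realizability for exploration and generalization in MDPs with resets. Neither the distortion bound nor the ordering of the sub-optimal actions can be dropped. It remains open whether resets are needed, whether the dependence on $K$ can be removed, and which subclasses admit computationally efficient algorithms.

## A Proofs for Main Results

**The success event.** We work on the event that the following statements hold throughout the run.

1. Every novelty check is correct in the sense of Lemma 5.
2. In each pass of Explore, if the novel states have $\nu_h$-probability above $\varepsilon_1$, then one of them is sampled.
3. In each ranking step, all estimates have accuracy $\tau/8$, and the sample meets every test $T_1(w,w')$ of $\nu_h$-probability above $\varepsilon_1/2$.

Every step uses fresh samples, and there are polynomially many steps. By Lemma 5, Hoeffding's inequality and a union bound, polynomial sample sizes give this event probability at least $1-\delta$. If a step cannot be completed, the algorithm stops and returns an arbitrary policy.

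The rollouts made inside $\pi^-$ and $\pi^e$ are part of the randomness of those policies. The event places no condition on them.

### Proof of Lemma 1

Storing an unspanned pair at least doubles $\det\Sigma_h$. After $k$ pairs have been stored in layer $h$, we have $2^k\le\det\Sigma_h/\lambda^d\le(1+4k/\lambda)^d$. Hence $k\le m$.

Suppose that $n$ states are added under (a) in the same layer and with the same $\theta$. Let $p_1,\dots,p_n$ be their pairs and $\psi_1,\dots,\psi_n$ their masks, in order of addition. Let $\mu_j$ be the sum of the two transition measures of $p_j$. For $i>j$, the state of $p_j$ was in the core when $p_i$ was accepted, so $\mu_j\psi_i\le4\chi$. Define
$$\psi'_j=\psi_j\prod_{i>j}(1-\psi_i).$$
Then $\sum_j\psi_j'\le1$ and $\mu_j(\psi_j-\psi_j')\le\sum_{i>j}\mu_j\psi_i\le4n\chi=\tau/16$.

We next pass to a subfamily with little interaction, as in Rosenthal's lemma [15]. We have $\sum_j\sum_{k\ne j}\mu_j\psi_k'\le2n$. Averaging over all subsets of size $d+1$ gives a subset $I$ of that size with
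$$\sum_{j\in I}\ \sum_{k\in I\setminus\{j\}}\mu_j\psi'_k\le2n\cdot\frac{d(d+1)}{n(n-1)}\le\frac\tau8.$$
For any signs $e_j\in\{+,-\}$, the function
$$V=V_\theta+\sum_{j\in I}\psi_j'\,(V^{e_j}-V_\theta)$$
is attainable. For $j\in I$,
$$\big|q_V(p_j)-q_{V^{e_j}_{\theta,\psi_j}}(p_j)\big|\le\frac\tau{16}+\frac\tau8<\frac\tau4.$$
Thus $q_V(p_j)$ is non-zero with sign $e_j$. By (1), the same holds for $w_V^\top z_{p_j}$.

There is a non-trivial relation $\sum_{j\in I}c_jz_{p_j}=0$. Choosing $e_j$ to be the sign of $c_j$ whenever $c_j\neq0$ gives $\sum_jc_jw_V^\top z_{p_j}>0$, a contradiction.

So there are at most $H(m+n|\Theta|)=M-1$ additions. In the final pass no novel state is sampled, and the success event gives the last claim. ∎

### Proof of Lemma 2

Consider a ranking step for $V$. An estimate of at least $3\tau/8$ implies $q_V(p)\ge\tau/4$, so $\bar w_V$ is a feasible choice by (2).

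Let $\hat w$ be the returned vector. If a sampled pair has $\bar w_V^\top z_p\ge\tau$, then $q_V(p)\ge\tau/2$. Its estimate is then at least $3\tau/8$, and so $\hat w^\top z_p>0$. Hence the sample misses $T_1(\bar w_V,\hat w)$, and this test has probability at most $\varepsilon_1/2$. At any state outside it, (2) gives
$$\hat w^\top z_p\le0\quad\Rightarrow\quad q_V(p)<2\kappa\tau=\frac\sigma{8H}.\tag{6}$$

Let $D$ be the union of these tests over all ranking steps, two per layer. Let $s\notin D$. By (6), $\max_aQ^+(s,a)-V^+(s)<\sigma/(8H)$. Therefore $\pi^-$ plays its candidate $b$ with probability at least $1-\sigma/(2H)$. Again by (6), $Q^-(s,b)<\min_aQ^-(s,a)+\sigma/(8H)$. It follows that $s$ is good.

Finally, let $s$ be any state. If $Q^+(s,b)-V^+(s)>3\sigma/(8H)$, then $b$ is accepted with probability at most $\sigma/(2H)$. A fresh draw from $\pi^+$ has mean advantage zero. In all cases,
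$$\mathbb E_{a\sim\pi^-(\cdot\mid s)}\big[Q^+(s,a)-V^+(s)\big]\le\sigma/H.$$
Summing along a trajectory of $\pi^-$ gives $V^--V^+\le\sigma$, which is (4). ∎

### Proof of Lemma 3

**First part: a rare target that contains its own reversals.** We define a target $E$ backward over the layers, maintaining $\nu_h(E)\le2\varepsilon_1$.

Suppose that $E$ has been defined after layer $h$. This determines $Y=Y_E$ and the masks $\psi_j=\psi_{E,j}$ on layer $h+1$. For every core state $c\in\mathcal S_h$ and action $a$, the definition of $\nu_k$ gives
$$P_{c,a}Y\le MK\sum_{k>h}\nu_k(E)\le\alpha\iota\chi,\qquad\text{and hence}\qquad P_{c,a}\psi_j\le\chi,\tag{7}$$
because $\psi_j\le Y/(\alpha\iota)$. Define
$$E\cap\mathcal S_h=(D\cap\mathcal S_h)\ \cup\ T_3(\bar w_{V^+})\ \cup\bigcup_{\theta\in\Theta,\ 0\le j\le J}T_2\big(\bar w_{V^+_{\theta,\psi_j}},\ \bar w_{V^-_{\theta,\psi_j}}\big).$$
By (2), (3) and (7), every state in the added tests $T_2$ and $T_3$ is novel. Lemma 1 gives $\nu_h(E)\le2\varepsilon_1$, which completes the induction.

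Since $2\varepsilon_1<1$, we have $s_1\notin E$. Then (7) gives $Y(s_1)\le\iota$.

**Second part: comparing actions.** Define
$$\omega=\max\{R,0\}+\alpha\,\mathbf 1_{\mathrm{alive}}.$$
Then $0\le\omega\le\rho\le2$, and $\omega=\rho$ at alive states.

Fix a good state $s\in\mathcal S_h\setminus E$. Write $P_a=P_{s,a}$, use the notation (5), and set
$$\Delta(a,b)=\max\{u_b-u_a,\ l_b-l_a,\ 0\}.$$
Since $s$ is good, $P_aR=Q^+(s,a)-Q^-(s,a)\le R(s)+2\sigma-t_a$. Together with (4) and $3\sigma\le\alpha$, this gives
$$P_a\omega+t_a\le\rho(s)+3\sigma,\qquad t_a\le\rho(s).\tag{8}$$
We claim that every mask $\psi$ of $E$ and every pair $p=(s,a,b)$ satisfy
$$(P_a-P_b)(\omega\psi)\le\Delta(a,b)+3\beta\rho(s).\tag{9}$$

We first bound $g=(P_a-P_b)(\psi R)$. Let $f^\pm(\theta)=q_{V^\pm_{\theta,\psi}}(p)$. Then
$$f^+(\theta)=q_{V_\theta}(p)+(1-\theta)g,\qquad f^-(\theta)=f^+(\theta)-g.$$
Since $s\notin E$, Eq. (2) gives $\min\{f^+(\theta),-f^-(\theta)\}<2\kappa\tau$ for $\theta\in\Theta$. Both functions are $2$-Lipschitz, so
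$$\min\{f^+(\theta),\ g-f^+(\theta)\}<2\kappa\tau+\tau\le\sigma/2\qquad\text{for all }\theta\in[0,1].\tag{10}$$
Suppose that $g>\Delta(a,b)+\sigma$. Then $g>\sigma$, $f^+(0)=g-(l_b-l_a)>\sigma$, and $f^+(1)=u_b-u_a<g-\sigma$. By continuity, $f^+$ takes a value in $[\sigma/2,\,g-\sigma/2]$, contradicting (10). So $g\le\Delta(a,b)+\sigma$, and (4) yields
$$(P_a-P_b)\big(\psi\max\{R,0\}\big)\le\Delta(a,b)+2\sigma.$$

Since $\sigma=\beta\alpha\le\beta\rho(s)$, the claim (9) will follow from
$$\alpha\,(P_a-P_b)(\psi\mathbf 1_{\mathrm{alive}})\le\beta\rho(s).\tag{11}$$
If $\rho(s)>\gamma$, then (11) holds because $\alpha=\beta\gamma$.

Suppose that $\rho(s)\le\gamma$. By (8), $|q_{V^+}(p)|=|u_b-u_a|\le\gamma$. Since $s\notin T_3(\bar w_{V^+})$, Eq. (3) shows that $z_p^\top\Sigma_h^{-1}z_p\le1$.

Let $\psi'=\varepsilon_0\psi/(V^{\max}-V^{\min})$ at alive states and $\psi'=0$ elsewhere, so that $0\le\psi'\le\psi$. The functions
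$$U_1=V^++\psi'(V^{\max}-V^+),\qquad U_0=V^++\psi'(V^{\min}-V^+)$$
are attainable, and $U_1-U_0=\varepsilon_0\psi\mathbf 1_{\mathrm{alive}}$.

Let $U$ be either of them. By (1) and (7), every stored pair $p'$ in layer $h$ satisfies
$$|w_U^\top z_{p'}|\le|q_U(p')|\le4\kappa\gamma+2\chi\le5\kappa\gamma.$$
The Cauchy–Schwarz inequality now gives
$$|q_U(p)|\le\kappa\big(w_U^\top\Sigma_hw_U\big)^{1/2}\le\kappa\big(\sqrt\lambda B+5\kappa\gamma\sqrt m\big)=\beta\varepsilon_0/2.$$
Hence $(P_a-P_b)(\psi\mathbf 1_{\mathrm{alive}})=(q_{U_1}(p)-q_{U_0}(p))/\varepsilon_0\le\beta$. As $\alpha\le\rho(s)$, this proves (11), and therefore (9).

**Third part: a potential that no action can increase by much.** Put $y=Y/\rho$ and $\Phi=\omega\,y^{1/16}$. We show that for every good and alive $s\notin E$ and every action $a$,
$$P_a\Phi\le(1+1/H)\,\Phi(s)+3\iota^{1/16}.\tag{12}$$

Set $\Lambda_a=0$, and set $\Lambda_b=\Delta(a,b)+3\beta\rho(s)$ for $b\ne a$. For $\ell\ge0$, let
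$$G(\ell)=P_a\big(\omega\mathbf 1\{y>\ell+2\iota\}\big).$$
Take $j=\lceil\ell/\iota\rceil$. If $j>J$, then $G(\ell)=0$, since $y\le1/\alpha$. Otherwise $\mathbf 1\{y>\ell+2\iota\}\le\psi_j\le\mathbf 1\{y>\ell\}$. Using (9), we obtain in both cases
$$P_b\big(\omega\mathbf 1\{y>\ell\}\big)\ge G(\ell)-\Lambda_b\qquad\text{for all }b.$$

Let $G^*(v)$ be the Lebesgue measure of $\{\ell\ge0:G(\ell)>v\}$. This is the decreasing rearrangement of $\tilde y=\max\{y-2\iota,0\}$ with respect to the measure $\omega P_a$, and it vanishes for $v\ge P_a\omega$. Since $Y\ge\omega y$,
$$P_bY\ge\int_0^\infty\max\{G(\ell)-\Lambda_b,0\}\,d\ell=\int_{\Lambda_b}^\infty G^*(v)\,dv.$$
Let $\varphi(v)$ be the probability that $\pi^e$ chooses at $s$ an action $b$ with $\Lambda_b\le v$. As $s\notin E$, averaging over $b\sim\pi^e(\cdot\mid s)$ gives $Y(s)\ge\int_0^\infty\varphi\,G^*\,dv$. By Hölder's inequality,
$$P_a\big(\omega\tilde y^{1/16}\big)=\int_0^{P_a\omega}(G^*)^{1/16}dv\le Y(s)^{1/16}\Big(\int_0^{P_a\omega}\varphi^{-1/15}dv\Big)^{15/16}.\tag{13}$$

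It remains to bound the last integral. Since $\Lambda_a=0$, we have $\varphi\ge\zeta/K$ everywhere.

With probability at least $(1-\zeta)^2$, the policy $\pi^e$ uses its estimates and they are accurate to $\sigma/4$. On that event $\Delta\le\hat\Delta+\sigma$ and $\hat t_a\le t_a+\sigma$, where $\hat\Delta$ is computed from $\hat u$ and $\hat l$. Let $\hat F_a$ be the distribution function of $\hat\Delta(a,b)$ over the draw of $\xi$, given the estimates. For $v>0$,
$$\varphi\big(v+4\beta\rho(s)\big)\ge(1-\zeta)^2\ \mathbb E\big[\hat F_a(v)\mid\text{accurate estimates}\big].$$
Jensen's inequality, Lemma 4 and (8) give
$$\begin{aligned}
\int_0^{P_a\omega}\varphi^{-1/15}dv&\le\frac{4\beta K}\zeta\,\rho(s)+(1-\zeta)^{-2/15}\big(P_a\omega+t_a+\sigma\big)\\
&\le4\zeta\rho(s)+(1+\zeta)\big(\rho(s)+4\sigma\big)\ \le\ (1+1/H)\,\rho(s),
\end{aligned}$$
where the last step uses $4\sigma\le\zeta\rho(s)$.

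Since $s$ is alive, $\Phi(s)=Y(s)^{1/16}\rho(s)^{15/16}$. Also, $\omega y^{1/16}\le\omega\tilde y^{1/16}+2(2\iota)^{1/16}$. Substituting in (13) proves (12).

**Fourth part: stopping.** Run any policy from $s_1$. Let $N\le H+1$ be the first step at which the state is in $E$, is bad, or is not alive. We have $\Phi(s_1)\le2\iota^{1/16}$. Iterating (12) for the stopped process gives
$$\mathbb E\,\Phi(s_N)\le e\,(2+3H)\,\iota^{1/16}\le14H\iota^{1/16}.$$
On the event in the lemma, $s_N$ is alive and lies in $E$, because $D\subseteq E$. Then $\Phi(s_N)=\rho(s_N)^{15/16}\ge\alpha$. By Markov's inequality, the event has probability at most $14H\iota^{1/16}/\alpha\le\varepsilon/(4H)$. ∎

### Proof of Theorem 2

**First part: optimality.** Fix a run of the algorithm in the success event. For $i=0,\dots,H$, let $\mathcal B_i$ be the set of bad states for the reference policies after $i$ rounds. The initial policies satisfy (4) because $R=0$, and the later ones do by Lemma 2.

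Draw an independent trajectory of an optimal policy. Let $N\le H+1$ be the first step whose state is not alive. Let $N_i$ be the minimum of $N$ and the first step in $\mathcal B_i$.

By Lemma 2, $\mathcal B_{i+1}$ lies in a set $D$ to which Lemma 3 applies, for the run of Explore in round $i+1$. Therefore
$$\Pr\big(N_{i+1}<N\text{ and }N_{i+1}\le N_i\big)\le\frac\varepsilon{4H}.$$
With probability at least $1-\varepsilon/4$, it follows that $N_{i+1}\ge\min\{N,N_i+1\}$ for every $i<H$. Since $N_0\ge1$, this implies $N_H=N$.

Let $V^+$ and $Q^+$ be the values of the returned policy. Telescoping up to the stopping time $N_H$ gives
$$V^{\max}(s_1)-V^+(s_1)=\mathbb E\Big[\sum_{h<N_H}\big(Q^+(s_h,a_h)-V^+(s_h)\big)+(V^{\max}-V^+)(s_{N_H})\Big].$$
Each summand is at most $\sigma$, because those states are good. The last term is at most $\varepsilon_0$ when $N_H=N$, and at most $1$ otherwise. The total is at most $H\sigma+\varepsilon/4+\varepsilon/4\le\varepsilon$.

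**Second part: queries.** Choosing an action of $\pi^+$ needs no query. Choosing an action of $\pi^-$ needs polynomially many rollouts of $\pi^+$. Choosing an action of $\pi^e$ needs polynomially many rollouts of $\pi^+$ and $\pi^-$. Explore and Fit use polynomially many rollouts of these three kinds of policy, always from states already seen.

The policies returned by Fit never call policies from an earlier round. The depth of nesting is therefore an absolute constant, and the total number of queries is polynomial. ∎

### Proofs of Proposition 1 and Theorem 1

Both families are deterministic trees with $L$ *leaves*, each leaf being a state-action pair of layer $H$. The members of a family differ only in that one hidden leaf pays $1$. Every trajectory that avoids it returns at most $1/2$.

A $1/5$-optimal policy must reach the hidden leaf with probability above $1/2$, and any policy does this for at most one leaf. Fix the algorithm's random seed and run it for at most $T$ queries on the tree with no hidden leaf. The run is unchanged if the hidden leaf is not among those queried. For a uniformly random hidden leaf, the success probability is therefore at most $(T+1)/L$. Thus $T\ge L/2-1$ is necessary. It remains to construct the features.

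**Proposition 1.** Take a binary tree with $L=2^H$ leaves, numbered $0,\dots,L-1$ from left to right. Leaf $j$ pays $j/(2L)$ unless it is hidden, and there are no other rewards. Give the states of each layer distinct angles $\phi_s\in[0,2\pi)$ that are multiples of $2\pi/L$. Set
$$x(s,\mathrm{left})=0,\qquad x(s,\mathrm{right})=(1,\cos\phi_s,\sin\phi_s)/\sqrt2 .$$

Fix a layer and an attainable $V$, and write $q(s)=q_V(s,\mathrm{right},\mathrm{left})$. Let $s^*$ be the state of this layer on the path to the hidden leaf. Then $|q(s^*)|\le1$, and $q(s)\in[\frac1{2L},\frac12]$ for $s\ne s^*$. There is a vector $w$ of norm at most $1$ with
$$w^\top x(s,\mathrm{right})=\frac1{8L}\Big(1-\cos(\phi_s-\phi_{s^*})+\frac{q(s^*)}{L^2}\Big).$$
At $s^*$, Eq. (1) holds with $c=8L^3$. At other states $1-\cos(\phi_s-\phi_{s^*})\ge8/L^2$, so the score lies in $[\frac7{8L^3},\frac3{8L}]$, and (1) holds with $c\in[1,L^3]$. Hence $\kappa=8L^3=8^{H+1}$ suffices. ∎

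**Theorem 1.** Let $r_h=\frac12(1-4/\kappa)^{h-1}$. Each tree state in layer $h$ has a *stop* action, which pays $r_h$ and leads to a chain of states with zero rewards and zero features. The other $K-1$ actions lead to distinct children, or are leaves when $h=H$. They pay zero, except for the hidden leaf. Thus $L=(K-1)^H$.

Give the non-stop state-action pairs of the tree unit vectors $v_{s,a}\in\mathbb R^{d-1}$ whose pairwise inner products are at most $\eta=e^{-8H/\kappa}/(2\kappa)$ in absolute value. Random sign vectors and Hoeffding's inequality show that $d=O(\eta^{-2}H\log K)$ suffices. Set $x(s,\mathrm{stop})=0$ and $x(s,a)=(1,v_{s,a})/\sqrt2$.

Fix $h$ and an attainable $V$. Put $\Gamma=r_h-r_{h+1}=4r_h/\kappa$. Since $1-4/\kappa\ge e^{-8/\kappa}$, we have $\eta\le\Gamma/4$. Let $(s^*,a^*)$ be the state and action of layer $h$ on the path to the hidden leaf, and let $A=Q_V(s^*,a^*)-r_h$. Take
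$$w=\sqrt2\,\big(-\Gamma/2,\ (A+\Gamma/2)\,v_{s^*,a^*}\big).$$
Since $|A+\Gamma/2|\le1$, we have $\|w\|_2\le2$.

The score $w^\top x$ equals $Q_V-r_h$ at $(s^*,a^*)$ and at every stop action. Every other action of a tree state has score in $[-3\Gamma/4,-\Gamma/4]$, and has $Q_V-r_h\in[-r_h,-\Gamma]$.

In each tree state, the score and $Q_V-r_h$ therefore have the same maximizers and the same non-negative maximum. Each true gap to the maximum is between $1$ and $4r_h/\Gamma=\kappa$ times the corresponding score gap. In the chain states all gaps are zero. This is optimal action preservation with distortion $\kappa$. ∎

## B Extra Supporting Results

**Lemma 4** (Random shift). Let $u,l\in[0,\infty)^K$, $t_a=u_a+l_a$ and $t_*=\min_at_a$. Let $\xi$ have density $t_*^2/(t_*+|\xi|)^3$, with $\xi=0$ if $t_*=0$. Let $b$ minimize $\max\{u_b-\xi,\,l_b+\xi\}$. Put $\Delta(a,b)=\max\{u_b-u_a,\,l_b-l_a,\,0\}$ and $F_a(v)=\Pr(\Delta(a,b)\le v)$. Then, for every $a$,
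$$\int_0^\infty\big(F_a(v)^{-1/15}-1\big)\,dv\le t_a .$$

*Proof.* Let $\xi_a=(u_a-l_a)/2$. The objective of action $a$ equals $t_a/2+|\xi-\xi_a|$. Comparing $b$ with $a$, and then with an action attaining $t_*$, gives
$$\Delta(a,b)\le2|\xi-\xi_a|,\qquad\Delta(a,b)\le\max\{u_b,l_b\}\le t_*+2|\xi|.$$
If $t_*=0$, then $\Delta(a,b)=0$ and the claim holds. Otherwise rescale so that $t_*=1\le t_a$.

For $v\ge3$, the second bound gives $1-F_a(v)\le4/(v+1)^2\le1/4$. Hence
$$\int_3^\infty\big(F_a^{-1/15}-1\big)dv\le\frac1{15}\int_3^\infty\Big(\frac1{F_a}-1\Big)dv\le\frac4{45}.$$

For $v\le3$, the interval $|\xi-\xi_a|\le v/2$ has length $v$, and $1+|\xi|\le3t_a$ on it. The first bound gives $F_a(v)\ge v/(27t_a^3)$. Hence
$$\int_0^3F_a^{-1/15}dv\le\frac{45}{14}\,9^{1/15}\,t_a^{1/5}\le\frac{15}4\,t_a^{1/5}\le3+\frac34t_a.$$
The whole integral is at most $\frac34t_a+\frac4{45}\le t_a$. ∎

**Lemma 5** (Checking novelty). Given a state $s$ already seen and $\delta'\in(0,1)$, there is a check whose number of queries is polynomial, also in $\log(1/\delta')$, and which has the following property with probability at least $1-\delta'$. It accepts $s$ if $s$ is novel. If it accepts, it supplies a valid witness that $s$ is weakly novel.

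*Proof.* The quantities in (a) and (b) are sums and differences of at most four terms. Each term is a mean reward or has the form $P_{c,a}f$, where $c\in\mathcal C\cup\{s\}$ and
$$f(s')=\Psi\big(V^+(s'),V^-(s'),Y_E(s')\big).$$
Here $\Psi:[0,1]^3\to[0,1]$ is one of polynomially many known functions, each with Lipschitz constant $O(1/(\alpha^2\iota))$.

For each $(c,a)$, draw $N_1$ rewards and successors. From each successor, run $N_2$ rollouts of each of $\pi^+$, $\pi^-$ and $\pi^e$. Membership in a target can be read from the features, so the same rollouts estimate $Y_E(s')$ for all targets $E$ at once.

Apply Hoeffding's inequality to the inner and outer averages, with a union bound over the targets, the functions $\Psi$, the pairs $(c,a)$ and the sampled successors. The logarithm of the number of targets is polynomial. Hence polynomial $N_1$ and $N_2$ make every term accurate to $\chi/4$ with probability at least $1-\delta'$.

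Accept if the estimates satisfy (a) or (b) with the intermediate thresholds $(3\tau/8,\ 3\chi/2,\ 7\kappa\gamma/2)$. Since $\chi\le\min\{\tau/8,\kappa\gamma/2\}$, both conclusions follow. ∎
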